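\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypo}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\xpi}{x^{\mathrm{pi}}}
\newcommand{\Vpi}{V^{\mathrm{pi}}}
\newcommand{\Csep}{C^{\mathrm{sep}}}

\title{\textbf{The Price of a Fair Rank-Based Reward for a Heterogeneous Field of Agents: Sharp Bounds and Small-Noise Expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field Principal-Agent model of Alasseur, Bayraktar, Dumitrescu and Jacquet. A retailer offers the same rank-based bonus to finitely many clusters of consumers, who have Brownian noise and quadratic effort costs, and every cluster must accept the offer. These authors solve the problem when the clusters are rescaled copies of one another. For an arbitrary population, we compare the least cost of a savings target, net of the fixed participation premium, with its cost under cluster-specific bonuses. The ratio lies between two explicit constants, which are its limits for small and for large targets. It can be arbitrarily large, and it equals one only in the case already solved. When the two constants differ, we expand the normalized least cost up to a vanishing error as the target grows relative to the noise. Every bonus that is optimal at this precision drops sharply at the last ranks, where an explicit fraction of each cluster consumes as if there were no bonus. We also determine when a bonus depending on both rank and consumption attains the cluster-specific cost.
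\end{abstract}

\section{Introduction}

\subsection{Motivation and contributions}
An energy retailer that must obtain savings from its customers can pay them according to their rank among similar households. Alasseur, Bayraktar, Dumitrescu and Jacquet~\cite{ABDJ} model such an offer as a Stackelberg mean-field game. They impose a fairness rule: households are ranked within clusters, and all clusters receive the same bonus per unit of nominal consumption. When the clusters are rescaled copies of one another, the optimal bonus is an affine function of the normal quantile of the rank. We call this a \emph{Gaussian bonus}. For other populations, they run a black-box search over piecewise linear bonuses.

This leaves two questions open. How much does the fairness rule cost? And how much can any method gain over the Gaussian bonus? Let $P(D)$, the \emph{price of fairness}, be the least cost of a savings target $D$ under a common bonus, divided by its least cost under cluster-specific bonuses. Both costs are net of the fixed participation premium, and all clusters must participate. Our results in the model of~\cite{ABDJ} are the following.

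\begin{itemize}
\item For every population and every $D>0$, we prove that
\[
P_\infty:=\frac{\av{e}}{\av{\sqrt e}^2}\ \le\ P(D)\ \le\ \frac{\av{e}}{\av{\sqrt{ea}}^2}=:P_0
\]
(Theorem~\ref{thm:bounds}). Here $e_k$ is the response of cluster $k$ to a price, $a_k\in(0,1]$ is its relative sensitivity to a rank-based bonus, and $\av{\cdot}$ is the average weighted by nominal consumption. Both bounds are sharp \emph{for each population}, since they are the limits of $P(D)$ as $D\to\infty$ and $D\to0$. The supremum over targets of the factor that can be gained over the Gaussian bonus is exactly $P_0/P_\infty$. The scaling condition of~\cite{ABDJ} is necessary for $P(D)=1$.

\item When the sensitivities are not all equal, we solve the problem asymptotically for large targets or, equivalently, small noise. In normalized units, the least cost is
\[
L+\eta\ln(L/\eta)+\eta+\Gamma+o(1),
\]
where $L$ is proportional to the squared ratio of target to noise, and $\eta>0$ and $\Gamma$ are explicit (Theorem~\ref{thm:expansion}).

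\item In the same regime, all bonuses that are optimal up to $o(1)$ have the same limiting shape (Theorem~\ref{thm:shape}). A fraction of each cluster, asymptotic to $\eta/L$, consumes as it would without a bonus. The variance of the most sensitive cluster is multiplied in the limit by $1+3\eta$. By contrast, in the case solved in~\cite{ABDJ}, nobody gives up and the variance is unchanged.

\item We obtain limits on two other parts of~\cite{ABDJ}. The equivalence between rank-based rewards and general rewards, valid for one cluster, fails by an unbounded factor for two (Proposition~\ref{prop:joint}). For large targets, piecewise linear bonuses on a uniform grid of $N$ points have a relative excess cost of exact order $1/N$ (Proposition~\ref{prop:grid}).
\end{itemize}

\subsection{Related literature}
The agents' game comes from Bayraktar and Zhang~\cite{BZ16,BZ}. In~\cite{BZ}, they compute its equilibrium and express the cost of implementing a distribution as a relative entropy, which solves several design problems for one population. We use both facts, together with the extension to a linear invoice given in~\cite{ABDJ}. Rankings by completion time are treated in~\cite{BCZ,NZ}. To our knowledge, the value of the common-bonus problem has only been studied numerically outside the scaling condition of~\cite[Proposition~2.4]{ABDJ}.

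The efficiency of tournaments among identical risk-neutral agents goes back to Lazear and Rosen~\cite{LR}. The idea of penalizing rare bad outcomes is due to Mirrlees~\cite{Mir}, and Nalebuff and Stiglitz~\cite{NS} study penalties for the last rank. The closest qualitative antecedent of our Theorem~\ref{thm:shape} is the work of Balafoutas, Dutcher, Lindner and Ryvkin~\cite{BDLR}. In finite tournaments between agents of different abilities, they find that giving a low prize to a few losers is often optimal, because it eases the participation constraint of the weak agents. Step allocation rules also arise in the large contests of~\cite{VB}. In these two papers, different types compete against each other. Here the clusters play separate games and share only the prize schedule, and we determine the optimal cost, the penalized fraction and the equilibrium laws in the limit.

The term ``price of fairness'' is borrowed from Bertsimas, Farias and Trichakis~\cite{BFT}. Fairness constraints on incentive prices for electricity consumers are studied in~\cite{CKEX}.

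Section~\ref{sec:model} recalls the model and puts it in normalized form. Section~\ref{sec:main} states the main theorems, Section~\ref{sec:appli} evaluates the bounds on the French case study, and Section~\ref{sec:ext} treats other classes of rewards.

\emph{The longer proofs are collected in the Appendix.}

\section{Model}\label{sec:model}

\subsection{Notation and assumptions}
We write $\cN(m,v)$ for the normal law with mean $m$ and \emph{variance} $v$. We set $\gamma=\cN(0,1)$ and denote its distribution function and density by $\Phi$ and $\varphi$. Functions of the rank are integrated over $(0,1)$ unless limits are shown. The relative entropy $H(\mu|\gamma)$ is weakly lower semicontinuous in $\mu$, as it is for any reference probability measure. For measurable $\psi\ge0$,
\begin{equation}\label{eq:entropy}
\int\psi\,d\mu\le H(\mu|\gamma)+\ln\int e^{\psi}d\gamma,
\qquad\text{and in particular}\qquad
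\int y^2d\mu\le4H(\mu|\gamma)+2\ln2 .
\end{equation}
See~\cite[Section~1.4]{DE} for these facts. The players are those of~\cite{ABDJ}.

\begin{itemize}
\item[$\diamond$] \textbf{Consumers.} There are $K$ clusters, each a continuum of agents. Cluster $k$ has proportion $\rho_k>0$ and nominal consumption $x_k>0$. Under a progressively measurable effort $\alpha$, an agent consumes
\[
X_k=x_k+\int_0^T\alpha(t)\,dt+\sigma_kW_k(T),
\]
where $W_k$ is a Brownian motion and $\sigma_k>0$. The agent pays the invoice $pX_k$, with $p\ge0$, and bears the effort cost $c_k\int_0^T\alpha^2dt$, with $c_k>0$. The agent's rank is the fraction of the same cluster that consumes less. Without a bonus, the mean consumption is $\xpi_k=x_k-pT/(2c_k)$ and the optimal expected utility is $\Vpi_k=-p\xpi_k-p^2T/(4c_k)$.

\item[$\diamond$] \textbf{Retailer.} The retailer adds a bonus that is non-increasing in the rank. Each cluster must obtain a utility of at least $\Vpi_k+\tau x_k$, where $\tau\ge0$ is a fixed participation premium.
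\end{itemize}

\begin{hypo}[Fair reward, {\cite[Assumption~2.3]{ABDJ}}]\label{hypo:fair}
An agent of rank $r$ in cluster $k$ receives $x_k\beta(r)$, where the unitary bonus $\beta$ does not depend on $k$.
\end{hypo}

Let $\bar x=\sum_k\rho_kx_k$, $w_k=\rho_kx_k/\bar x$ and $\av{u}=\sum_kw_ku_k$. We define the price response, the relative noise and the sensitivity of cluster $k$ by
\[
e_k=\frac{T}{2c_kx_k},\qquad s_k=\frac{\sigma_k\sqrt T}{x_k},\qquad
\ell_k=\frac{e_k}{s_k^2}=\frac{x_k}{2c_k\sigma_k^2}.
\]
We number the clusters so that $\ell:=\max_k\ell_k=\ell_1$, and set $a_k=\ell_k/\ell\in(0,1]$. The scaling condition of~\cite[Proposition~2.4]{ABDJ} is $x_k/x_1=\sigma_k/\sigma_1=c_1/c_k$ for all $k$. It says that neither $e_k$ nor $s_k$ depends on $k$.

\subsection{Mean-field game between agents}
We work with the standardized consumption $Y_k=(X_k-\xpi_k)/(\sigma_k\sqrt T)$, whose law without a bonus is $\gamma$. An equilibrium is a law of $Y_k$ that is a best response, with finite value, when ranks are computed from that same law.

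\paragraph{Previous results.}
In these variables, \cite[Proposition~2.1, Theorem~3.2 and Remark~3.3]{BZ} and \cite[Theorem~2.2]{ABDJ} read as follows.

\begin{prop}[Best response and equilibrium]\label{prop:known}
Suppose that an agent of cluster $k$ receives $x_k\hat\beta(Y_k)$, with $\int e^{\ell_k\hat\beta}d\gamma<\infty$. The optimal utility is $\Vpi_k+x_kg_k$ and the optimal law of $Y_k$ is $\mu$, where
\begin{equation}\label{eq:best}
g_k=\frac1{\ell_k}\ln\int e^{\ell_k\hat\beta}d\gamma,\qquad \frac{d\mu}{d\gamma}=e^{\ell_k(\hat\beta-g_k)}.
\end{equation}
For a non-increasing rank-based bonus $\beta$ such that $\beta$ and $e^{-\ell_k\beta}$ are integrable, the equilibrium is unique. Its quantile function is $r\mapsto\Phi^{-1}\big(\int_0^re^{-\ell_k\beta}/\int e^{-\ell_k\beta}\big)$, and $g_k=-\ell_k^{-1}\ln\int e^{-\ell_k\beta}$.
\end{prop}

\paragraph{Normalized bonuses.}
Let $\cB$ be the set of non-increasing $b:(0,1)\to\R$ such that $b$ and $e^{-b}$ are integrable. For $b\in\cB$ and $a\in(0,1]$, put
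\[
Z_a=\int e^{-ab},\qquad G_a(r)=\frac1{Z_a}\int_0^re^{-ab},\qquad q_a=\Phi^{-1}\circ G_a,\qquad S_a=-\int q_a .
\]
Let $\mu_a$ be the law with quantile function $q_a$, and put
\[
I_a=H\big(\mu_a\,|\,\cN(-S_a,1)\big),\qquad h(b)=\int b+\ln Z_1 .
\]
Apart from $Z_a$, these objects do not change when a constant is added to $b$. We call $b$ \emph{normalized} if $Z_1=1$.

By Jensen's inequality, the gain $g_k$ under a common bonus is smallest for $k=1$. The retailer therefore chooses the additive constant in $\beta$ so that $g_1=\tau$. This means that $\beta=\tau+b/\ell$ with $b$ normalized. The equilibrium of cluster $k$ is then $\mu_{a_k}$, and the mean unitary payment is $\tau+h(b)/\ell$.

\begin{lemma}[Decomposition of the payment]\label{lem:identity}
Let $b\in\cB$ be normalized and let $a\in(0,1]$. Then $q_1\le q_a\le\Phi^{-1}$, $S_a\ge0$, $e^{-ah(b)}\le Z_a\le1$, and
\begin{equation}\label{eq:identity}
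\frac{d\mu_a}{d\gamma}\big(q_a(r)\big)=Z_ae^{ab(r)},\qquad
H(\mu_a|\gamma)=ah(b)+\ln Z_a=\frac{S_a^2}2+I_a .
\end{equation}
\end{lemma}
\begin{proof}
Multiplying a density on $(0,1)$ by a positive non-decreasing function and renormalizing lowers its distribution function. Hence $G_1(r)\le G_a(r)\le r$. The bounds on $Z_a$ follow from Jensen's inequality. The map $q_a$ is an increasing bijection from $(0,1)$ onto $\R$. It sends $dr$ to $\mu_a$ and $Z_a^{-1}e^{-ab}dr$ to $\gamma$. This gives the density, and integrating its logarithm gives the first formula for the entropy. The second follows because $\cN(-S_a,1)$ has density $\exp(-S_ay-S_a^2/2)$ with respect to $\gamma$.
\end{proof}

The payment $ah(b)$ thus splits into three non-negative parts: the useful effort $S_a^2/2$, the wasted effort $I_a$, and the rent $-\ln Z_a$ left to the agents.

\subsection{The Principal's problem}
The mean saving, as a fraction of $\bar x$, is $d(b)=\sum_kw_ks_kS_{a_k}$. The least unitary cost of a target $D\ge0$, net of $\tau$, is
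\[
C(D)=\inf\{h(b)/\ell:\ b\in\cB,\ d(b)\ge D\}.
\]
Allowing unbounded or discontinuous bonuses does not affect this value.

\begin{lemma}[Choice of the class of bonuses]\label{lem:approx}
The value $C(D)$ is unchanged if $b$ is required to be bounded and continuous. It is also unchanged if the constraint is replaced by $d(b)=D$.
\end{lemma}

The retailer of~\cite{ABDJ} earns $pm-\kappa(m)$ before bonuses when the mean consumption is $m$, where $\kappa$ is a convex cost function. Call this amount $U(D)$ when $m=\sum_k\rho_k\xpi_k-\bar xD$. The optimal profit is then
\begin{equation}\label{eq:profit}
\pi^*=\sup_{D\ge0}\big\{U(D)-\bar x\,(\tau+C(D))\big\},
\end{equation}
so it is enough to study $C$. Our benchmark is the same problem without Assumption~\ref{hypo:fair}.

\begin{lemma}[Cluster-specific bonuses]\label{lem:sep}
Let $D>0$ and $\lambda=D/\av e$. Suppose that each cluster has its own bonus, integrable under the best response~\eqref{eq:best}, that $g_k\ge\tau$ for all $k$, and that the saving is at least $D$. Then the mean unitary payment, net of $\tau$, is at least
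\[
\Csep(D):=\frac{D^2}{2\av e}.
\]
Equality holds if and only if $g_k=\tau$ and $Y_k\sim\cN(-\lambda e_k/s_k,1)$ for all $k$. This is achieved by the bonuses $\beta_k(r)=\tau+\lambda^2e_k/2-\lambda s_k\Phi^{-1}(r)$.
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $Y_k$ and $d_k=-s_k\mathbb E[Y_k]$. By~\eqref{eq:best}, the mean unitary payment to cluster $k$ is $g_k+H(\mu|\gamma)/\ell_k\ge\tau+d_k^2/(2e_k)$. Equality holds exactly when $g_k=\tau$ and $\mu$ is a translate of $\gamma$. By the Cauchy--Schwarz inequality, $D^2\le\av d^2\le\av e\av{d^2/e}$, with equality throughout exactly when $d_k=\lambda e_k$ for all $k$. The last claim follows from Proposition~\ref{prop:known}.
\end{proof}

The \emph{price of fairness} is $P(D)=C(D)/\Csep(D)$. To put it in normalized form, define
\[
\omega_k=\frac{w_k\sqrt{e_k}}{\av{\sqrt e}},\qquad
M(b)=\sum_k\omega_k\frac{S_{a_k}}{\sqrt{a_k}},\qquad
L=\frac{\ell D^2}{2\av{\sqrt e}^2}.
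\]
The weights $\omega_k$ sum to one, and $d(b)=\av{\sqrt e}M(b)/\sqrt\ell$. Therefore
\begin{equation}\label{eq:normalized}
\ell\,C(D)=h^*(L):=\inf\big\{h(b):b\in\cB,\ M(b)\ge\sqrt{2L}\big\},
\qquad P(D)=P_\infty\frac{h^*(L)}{L}.
\end{equation}
Dividing all the volatilities by $n$ leaves $a_k$ and $\omega_k$ unchanged and multiplies $L$ by $n^2$. Large targets and small noise are thus the same limit. All asymptotic statements below are for fixed $(a_k,\omega_k)_{k\le K}$.

\section{The price of fairness in the heterogeneous case}\label{sec:main}

\paragraph{Sharp bounds.}
We use the two constants
\[
A=\sum_k\omega_k\sqrt{a_k}\in(0,1],\qquad \eta=\sum_k\omega_k\Big(\frac1{a_k}-1\Big)\ge0 .
\]
Note that $P_0=P_\infty/A^2$. The conditions $A=1$ and $\eta=0$ both say that all the sensitivities $\ell_k$ are equal.

\begin{theorem}[Sharp bounds]\label{thm:bounds}
For every population, the following statements hold.
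\begin{enumerate}
\item[(i)] $P_\infty\le P(D)\le P_0$ for all $D>0$. The cheapest Gaussian bonus meeting the target costs $P_0\,\Csep(D)$.
\item[(ii)] If $\eta=0$, the two bounds coincide. If $\eta>0$, both inequalities are strict for all $D>0$.
\item[(iii)] $P(D)\to P_0$ as $D\to0$, and $P(D)\to P_\infty$ as $D\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (i)]
Let $b$ be normalized, with $M(b)\ge\sqrt{2L}$. By Jensen's inequality, $L\le\sum_k\omega_kS_{a_k}^2/(2a_k)$. Together with~\eqref{eq:identity}, this gives
\begin{equation}\label{eq:key}
h(b)\ \ge\ L+\sum_k\frac{\omega_k}{a_k}\big(I_{a_k}-\ln Z_{a_k}\big)\ \ge\ L .
\end{equation}
For the Gaussian bonus $b=t^2/2-t\Phi^{-1}$, with $t>0$, we have $q_a=\Phi^{-1}-at$. Hence $S_a=at$, $M(b)=At$ and $h(b)=t^2/2$. The smallest feasible $t$ gives $h(b)=L/A^2$. We conclude by~\eqref{eq:normalized}.
\end{proof}

\begin{corollary}[Scope of the explicit solution]\label{cor:scope}
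Fix $D>0$. A Gaussian bonus is optimal if and only if $x_k/(c_k\sigma_k^2)$ does not depend on $k$. Moreover, $P(D)=1$ if and only if the scaling condition of~\cite{ABDJ} holds. Over populations with two clusters, both $P_\infty$ and $P_0/P_\infty$ are unbounded.
\end{corollary}
\begin{proof}
We have $P_\infty\ge1$, with equality exactly when $e_k$ is constant. The first two claims then follow from (i) and (ii). For the last one, take $\theta>1$ and $w=(1,\theta)/(1+\theta)$. If $e_1=\theta^2e_2$, then $P_\infty=(1+\theta)^2/(4\theta)$, whatever the volatilities. If $e_1=e_2$ and $s_2=\theta s_1$, then $P_\infty=1$ and $P_0=(1+\theta)^2/4$.
\end{proof}

By~\eqref{eq:profit}, the profit $\pi^*$ lies between the values of two scalar concave problems, obtained by replacing $C$ with $P_0\Csep$ and with $P_\infty\Csep$.

\paragraph{Small-noise expansion.}
When $\eta>0$, the Gaussian bonus wastes no effort but leaves rents of order $L$. The next theorem shows that a bounded amount of wasted effort reduces the rents to order $\ln L$, and that the excess cost cannot be reduced further. Set
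\[
\Gamma=-\sum_k\frac{\omega_k}{2a_k}\ln\big((1+\eta)a_k\big),\qquad
\hat h(L)=L+\eta\ln\frac L\eta+\eta+\Gamma ,
\]
and, for large $\Lambda$, define
\begin{equation}\label{eq:cliff}
b^\Lambda(r)=
\begin{cases}
\Lambda-\sqrt{2(1+\eta)\Lambda}\;\Phi^{-1}(r),& r\le1-\eta/\Lambda,\\[2pt]
\ln(\eta/\Lambda),& r>1-\eta/\Lambda .
\end{cases}
\end{equation}

\begin{theorem}[Expansion of the least cost]\label{thm:expansion}
Suppose that $\eta>0$. Then
\[
h^*(L)=\hat h(L)+o(1)\qquad\text{as }L\to\infty .
\]
For any fixed $\delta>0$, the bonus $b^\Lambda$ with $\Lambda=\hat h(L)+\eta+\delta$ meets the target for all large $L$, and $h(b^\Lambda)=h^*(L)+\delta+o(1)$.
\end{theorem}

The drop in~\eqref{eq:cliff} is a feature of every bonus that reaches this precision.

\begin{theorem}[Shape of nearly optimal bonuses]\label{thm:shape}
Suppose that $\eta>0$. Let $b=b_L\in\cB$ be normalized, with $M(b)\ge\sqrt{2L}$ and $h(b)-h^*(L)\to0$ as $L\to\infty$. Then there is $\epsilon=\epsilon_L\sim\eta/L$ such that the following statements hold at equilibrium, for every cluster $k$.
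\begin{enumerate}
\item[(i)] Conditionally on having rank larger than $1-\epsilon$, the law of $Y_k$ converges in total variation to the no-bonus law $\gamma$.
\item[(ii)] $\mathbb E[Y_k]\sim-\sqrt{2a_kL}$, and $Y_k-\mathbb E[Y_k]$ converges in law to $\cN(0,(1+\eta)a_k)$.
\item[(iii)] $\operatorname{Var}(Y_k)\to(1+3\eta)a_k$.
\item[(iv)] For each fixed $r\in(0,1)$,
\[
b(r)=L-\sqrt{2(1+\eta)L}\;\Phi^{-1}(r)+o(\sqrt L),\qquad b(1-\epsilon r)=\ln\epsilon+o(1).
\]
\end{enumerate}
\end{theorem}

The variances in (ii) and (iii) differ by $2\eta a_k$. This is the contribution of the agents who give up: they have mass about $\eta/L$ and lie at distance about $\sqrt{2a_kL}$ from the others.

\section{Application to Energy Savings}\label{sec:appli}
The test case with non-uniform elasticity in~\cite[Section~4]{ABDJ} has four clusters, with proportions $26\%$, $49\%$, $9\%$ and $16\%$. Their annual consumptions without a bonus are $9.9$, $1.5$, $20$ and $2.2$~MWh. The absolute price elasticity $E_k=x_k/\xpi_k-1$ is $0.48$ for the first and third clusters, which have electric heating, and $0.16$ for the other two. We keep these consumption levels and take $\sigma_k$ proportional to $\xpi_k$.

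Then $pe_k=E_k/(1+E_k)$, and $\ell_k$ is proportional to $E_k(1+E_k)$. Only the heating type matters:
\begin{center}
\begin{tabular}{lcccc}
\hline
Heating & $w$ & $pe$ & $a$ & $\omega$\\
\hline
Electric & 0.837 & 0.324 & 1 & 0.887\\
Non-electric & 0.163 & 0.138 & 0.261 & 0.113\\
\hline
\end{tabular}
\end{center}
We obtain $P_\infty\approx1.0186$ and $P_0\approx1.1408$. For every target, the fairness rule therefore raises the net cost by between $1.8\%$ and $14.1\%$. No common rank-based bonus, however it is computed, is $11\%$ cheaper in net cost than the Gaussian one.

\section{Extensions}\label{sec:ext}

\paragraph{Rewards depending on rank and consumption.}
For one cluster, \cite[Section~5]{ABDJ} shows that an optimal reward depending on both rank and consumption can be replaced by one depending on either variable alone. Consider now a common unitary bonus $\beta(y,r)$, where $y=X_k/x_k$ is the relative consumption. We take $\beta$ continuous on $\R\times(0,1)$ and non-increasing in each variable. We call it \emph{efficient} if the clusters have equilibria, with integrable bonuses, that satisfy the participation constraints and meet the target at net cost $\Csep(D)$.

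\begin{prop}[Failure of invariance]\label{prop:joint}
Fix $D>0$. An efficient common bonus exists
\begin{enumerate}
\item[(i)] among functions of $r$ alone, if and only if $e_k$ and $s_k$ are both constant in $k$;
\item[(ii)] among functions of $y$ alone, if and only if $e_k$ is constant;
\item[(iii)] among functions of $(y,r)$, if and only if $e_k$ is constant or $s_k$ is constant.
\end{enumerate}
When $s_k=s$ for all $k$, an efficient bonus is
\begin{equation}\label{eq:joint}
\beta(y,r)=\tau+\lambda'(1-y)-(\lambda-\lambda')\,s\,\Phi^{-1}(r),
\qquad\lambda=\frac D{\av e},\quad\lambda'=\frac{\lambda^2}{2(p+\lambda)} .
\end{equation}
\end{prop}
\begin{proof}
Under the laws in Lemma~\ref{lem:sep}, the agent of rank $\Phi(z)$ in cluster $k$ has relative consumption $y_k(z)=1-(p+\lambda)e_k+s_kz$. By that lemma, \eqref{eq:best} and continuity, $\beta$ is efficient if and only if, for all $k$ and $z$,
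\[
\beta\big(y_k(z),\Phi(z)\big)=\tau+\tfrac12\lambda^2e_k-\lambda s_kz
=\tau+\lambda\big(1-y_k(z)\big)-\lambda\big(p+\tfrac\lambda2\big)e_k .
\]
The first expression gives (i) and the second gives (ii). Substitution shows that~\eqref{eq:joint} satisfies the condition when $s_k=s$, and it is monotone because $0<\lambda'<\lambda$.

It remains to prove necessity in (iii). If $s_j\ne s_k$, then $y_j(z)=y_k(z)$ for some $z$, and the second expression forces $e_j=e_k$. Every other $s_i$ differs from $s_j$ or from $s_k$, so all the $e_i$ are equal.
\end{proof}

The contract~\eqref{eq:joint} is a Gaussian bonus combined with the higher price $p+\lambda'$, so its equilibrium is unique. In the first example in the proof of Corollary~\ref{cor:scope}, with $s_1=s_2$, every common purely rank-based bonus costs at least $(1+\theta)^2/(4\theta)$ times as much.

\paragraph{Piecewise linear rewards.}
The algorithm of~\cite[Section~3]{ABDJ} uses continuous bonuses that are affine on each cell of a uniform grid of $N\ge2$ points. Let $C_N(D)$ be the least cost in this class, with no bound on the size of the bonus.

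\begin{prop}[Loss on a uniform grid]\label{prop:grid}
Let $\Delta=1/(N-1)$. For every population,
\[
\frac1{1-\Delta/9}\le\liminf_{D\to\infty}\frac{C_N(D)}{C(D)}\le\limsup_{D\to\infty}\frac{C_N(D)}{C(D)}\le\frac{1-\Delta/2}{(1-\Delta/3)^2}.
\]
\end{prop}

In particular, no convergence rate better than $1/N$ for the relative cost can hold uniformly in the noise level, even for one cluster.

\section{Conclusion}
We have determined the infimum and the supremum over targets of the price of fairness for every population, and with them the largest possible gain over the explicit bonus of~\cite{ABDJ}. When the sensitivities differ and the noise is small, a nearly optimal common bonus lowers rents by letting a small fraction of consumers give up. For intermediate targets our results give bounds only. In particular, we do not know whether $P(D)$ is monotone in $D$.

\begin{thebibliography}{99}
\bibitem{ABDJ} C.~Alasseur, E.~Bayraktar, R.~Dumitrescu and Q.~Jacquet, \emph{A rank-based reward between a principal and a field of agents: application to energy savings}, arXiv:2209.03588.
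\bibitem{BDLR} L.~Balafoutas, E.~G.~Dutcher, F.~Lindner and D.~Ryvkin, \emph{The optimal allocation of prizes in tournaments of heterogeneous agents}, Econ. Inquiry, 55 (2017).
\bibitem{BCZ} E.~Bayraktar, J.~Cvitani\'c and Y.~Zhang, \emph{Large tournament games}, Ann. Appl. Probab., 29 (2019).
\bibitem{BZ16} E.~Bayraktar and Y.~Zhang, \emph{A rank-based mean field game in the strong formulation}, Electron. Commun. Probab., 21 (2016).
\bibitem{BZ} E.~Bayraktar and Y.~Zhang, \emph{Terminal ranking games}, Math. Oper. Res., 46 (2021); arXiv:1906.09628.
\bibitem{BFT} D.~Bertsimas, V.~F.~Farias and N.~Trichakis, \emph{The price of fairness}, Oper. Res., 59 (2011).
\bibitem{CKEX} L.~Chen, H.~Kim, A.~N.~Elmachtoub and B.~Xu, \emph{Fair aggregation in virtual power plants}, arXiv:2604.03559.
\bibitem{DE} P.~Dupuis and R.~S.~Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.
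\bibitem{LR} E.~P.~Lazear and S.~Rosen, \emph{Rank-order tournaments as optimum labor contracts}, J. Polit. Econ., 89 (1981).
\bibitem{Mir} J.~A.~Mirrlees, \emph{The theory of moral hazard and unobservable behaviour: Part I}, Rev. Econ. Stud., 66 (1999).
\bibitem{NS} B.~J.~Nalebuff and J.~E.~Stiglitz, \emph{Prizes and incentives: towards a general theory of compensation and competition}, Bell J. Econ., 14 (1983).
\bibitem{NZ} M.~Nutz and Y.~Zhang, \emph{A mean field competition}, Math. Oper. Res., 44 (2019).
\bibitem{VB} G.~Valvassori Bolg\`e, \emph{Optimal large-contest design}, arXiv:2601.19331.
\end{thebibliography}

\appendix
\section{Proofs}
Throughout, $a$ denotes one of the finitely many values $a_k$. We use the Mills ratio estimate $\Phi(-y)\sim\varphi(y)/y$ as $y\to\infty$, and the bound $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$.

\subsection*{Proof of Lemma~\ref{lem:approx}}
Suppose that $b_n\to b$ almost everywhere in $\cB$, and that $|b_n|+e^{-b_n}$ is dominated by an integrable function. Then $h$ and $Z_a$ converge, and $q_a$ converges pointwise. By~\eqref{eq:identity} and~\eqref{eq:entropy}, the functions $q_a$ are bounded in $L^2$. Hence $S_a$ and $d$ converge as well.

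Let $d(b)\ge D$. Replacing $b(r)$ by $b(r)-\delta r$, with $\delta>0$, strictly lowers every $G_a$ on $(0,1)$ and raises $h$ by at most $\delta$. We may thus assume $d(b)>D$. The convergence above applies to the truncations $(b\wedge n)\vee(-n)$. It also applies to the piecewise linear interpolants of a bounded monotone function on finer and finer grids. This proves the first claim.

For the second, take $b$ normalized. The map $u\mapsto d(ub)$ is continuous on $[0,1]$ and vanishes at $0$, so it takes the value $D$. Moreover $h(ub)=uh(b)+\ln\int e^{-ub}\le h(b)$. \qed

\subsection*{Proof of Theorem~\ref{thm:bounds}, (ii) and (iii)}
If $\eta=0$, then $P_0=P_\infty$ and everything follows from (i). Assume $\eta>0$. The limit $D\to\infty$ follows from~\eqref{eq:normalized} and Theorem~\ref{thm:expansion}, whose proof below does not use (ii) or (iii).

\medskip\noindent\emph{The lower bound is strict.}
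Suppose that $h^*(L)=L>0$, and take a normalized minimizing sequence. By~\eqref{eq:key}, $I_1\to0$ and $Z_a\to1$ for every $a$. By~\eqref{eq:identity}, $S_1\to\sqrt{2L}$. Pinsker's inequality then shows that $f=d\mu_1/d\gamma$ converges in $L^1(\gamma)$ to $\exp(-\sqrt{2L}\,y-L)$. For $a<1$, it follows that
\[
Z_a=\int f^{1-a}d\gamma\longrightarrow e^{-a(1-a)L}<1,
\]
which is a contradiction.

\medskip\noindent\emph{The upper bound is strict.}
Let $u\in C^1_c(\R)$ and $b_{t,\delta}=(-tz+\delta u(z))|_{z=\Phi^{-1}(r)}$. This belongs to $\cB$ for $t>0$ and $|\delta|$ small. Differentiating $\ln(G_a/(1-G_a))$ gives
\[
|\partial_\delta G_a|\le2\|u\|_\infty G_a(1-G_a).
\]
Since $\Phi(1-\Phi)/\varphi$ is bounded, $\partial_\delta q_a$ is bounded. By dominated convergence, $\partial_\delta S_a$ exists and is continuous in $(t,\delta)$. The same is true of $\partial_\delta h$.

The quantity $I_a=a\int b_{t,\delta}+\ln Z_a-S_a^2/2$ is non-negative and vanishes at $\delta=0$, so its derivative vanishes there. Write $\gamma_m=\cN(m,1)$ and recall that $S_a=at$ at $\delta=0$. We obtain, at $\delta=0$,
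\[
\partial_\delta S_a=\frac1t\int u\,d(\gamma_0-\gamma_{at}),\qquad
\partial_\delta h=\int u\,d(\gamma_0-\gamma_t).
\]
Therefore
\[
\frac{\partial_\delta M}A-\frac{\partial_\delta h}t=\frac1t\int u\,d\chi,\qquad
\chi=\sum_k\frac{\omega_k}{A\sqrt{a_k}}(\gamma_0-\gamma_{a_kt})-(\gamma_0-\gamma_t).
\]
Distinct translates of $\gamma$ are linearly independent and some $a_k$ lies in $(0,1)$, so $\chi\ne0$. Take $t=\sqrt{2L}/A$, choose $u$ with $\int u\,d\chi>0$, and choose $\xi$ with $\partial_\delta h/t<\xi<\partial_\delta M/A$. Along $b_{t-\xi\delta,\delta}$, the derivative of $M$ at $\delta=0$ is $\partial_\delta M-A\xi>0$, and that of $h$ is $\partial_\delta h-t\xi<0$. Hence $h^*(L)<L/A^2$.

\medskip\noindent\emph{Small targets.}
We claim that, uniformly over normalized $b$ with $h=h(b)\to0$,
\begin{equation}\label{eq:small}
S_a\le(a+o(1))\sqrt{2h}.
\end{equation}
This gives $M(b)\le(A+o(1))\sqrt{2h}$. Since $h^*(L)\le L/A^2$, it follows that $h^*(L)/L\to A^{-2}$ as $L\to0$, as required.

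To prove~\eqref{eq:small}, write $h=\int\psi(b)$ with $\psi(x)=e^{-x}-1+x\ge0$. Fix $\delta\in(0,1)$, and let $E=\{r:|b(r)|\le\delta\}$. We have $\psi(x)\ge e^{-\delta}x^2/2$ for $|x|\le\delta$, and $(1+e^{-x})/\psi(x)$ is bounded for $|x|>\delta$. Hence
\[
\int_Eb^2\le2e^\delta h,\qquad \int_{E^c}e^{-ab}=O_\delta(h).
\]
Put $f=d\mu_a/d\gamma$ and $F=q_a(E)$, so that $S_a=-\int y(f-1)\,d\gamma$. On $F$ we use the Cauchy--Schwarz inequality, \eqref{eq:identity} and $|\ln Z_a|\le h$:
\[
\int_F|y||f-1|\,d\gamma\le\Big(\int_F\frac{(f-1)^2}f\,d\mu_a\Big)^{1/2}
=\Big\|2\sinh\frac{ab+\ln Z_a}2\Big\|_{L^2(E)}
\le e^{\delta+h}\big(a\sqrt{2e^\delta h}+h\big).
\]
On the complement, $\gamma(F^c)=Z_a^{-1}\int_{E^c}e^{-ab}=O_\delta(h)$. Apply~\eqref{eq:entropy} to the function $|y|\mathbf 1_{F^c}$, and then H\"older's inequality:
\[
\int_{F^c}|y|(f+1)\,d\gamma\le h+2\int_{F^c}e^{|y|}d\gamma=O_\delta(h^{3/4}).
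\]
Add the two bounds, divide by $\sqrt{2h}$, and let first $h\to0$ and then $\delta\to0$. \qed

\subsection*{Proof of Theorem~\ref{thm:expansion}: the construction}
Let $b=b^\Lambda$, $\epsilon=\eta/\Lambda$ and $z_\epsilon=\Phi^{-1}(1-\epsilon)=O(\sqrt{\ln\Lambda})$. For large $\Lambda$, we have $b\ge\Lambda/2$ on $(0,1-\epsilon]$. Hence $b\in\cB$ and $Z_a=\epsilon^{1-a}+O(e^{-a\Lambda/2})$. Since $\varphi(z_\epsilon)=O(\epsilon\sqrt{\ln\Lambda})$,
\begin{equation}\label{eq:costcliff}
h(b)=(1-\epsilon)\Lambda+\sqrt{2(1+\eta)\Lambda}\,\varphi(z_\epsilon)+\epsilon\ln\epsilon+\ln Z_1=\Lambda-\eta+o(1).
\end{equation}

Fix $a$, and put $t=\sqrt{2a\Lambda}$ and $v=\sqrt{(1+\eta)a}$. For $z\le z_\epsilon$, we have $ab(\Phi(z))=t^2/2-vtz$, and so
\[
G_a(\Phi(z))=Z_a^{-1}e^{-t^2/2+v^2t^2/2}\,\Phi(z-vt).
\]
The following estimates are uniform in $z\in[-\ln\Lambda,z_\epsilon]$. By the Mills ratio estimate,
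\[
G_a(\Phi(z))=\frac{1+o(1)}{\sqrt{2\pi}\,Z_a\,vt}\exp\Big(-\frac{t^2}2+vtz-\frac{z^2}2\Big).
\]
Let $y=-q_a(\Phi(z))$, so that the left side equals $\Phi(-y)$. Taking logarithms shows that $y\sim t$. A second use of the Mills ratio estimate gives
\[
y^2=(t-vz)^2+(1-v^2)z^2+2\ln(vZ_a)+o(1).
\]
Both $z$ and $\ln Z_a$ are $O(\ln\Lambda)$, so
\begin{equation}\label{eq:y}
y=t-vz+\frac1t\Big(\frac{1-v^2}2z^2+\ln(vZ_a)+o(1)\Big).
\end{equation}

The remaining ranks contribute $o(1/t)$ to $S_a$. Indeed, those below $\Phi(-\ln\Lambda)$ contribute $O\big(\sqrt{\Lambda\,\Phi(-\ln\Lambda)}\big)$, by the Cauchy--Schwarz inequality and~\eqref{eq:entropy}. On those above $1-\epsilon$, the density $d\mu_a/d\gamma$ equals $Z_a\epsilon^a\sim\epsilon$, so they contribute $O(\epsilon)$.

We integrate~\eqref{eq:y} against $\varphi(z)\,dz$ over $[-\ln\Lambda,z_\epsilon]$. The integrals of $1$, $z$ and $z^2$ are $1-\epsilon+o(1/\Lambda)$, $o(1/t)$ and $1+o(1)$. Since $\epsilon t^2=2a\eta$, we find
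\[
S_a=t+\frac1t\Big(-2a\eta+\frac{1-v^2}2+\ln v+(1-a)\ln\epsilon+o(1)\Big).
\]
Multiply by $\omega_k/\sqrt{a_k}$, with $a=a_k$, and sum over $k$. The terms $(1-v^2)/2$ cancel because $\sum_k\omega_k/a_k=1+\eta$. Thus
\[
M(b)=\sqrt{2\Lambda}-\frac{2\eta+\Gamma+\eta\ln(\Lambda/\eta)+o(1)}{\sqrt{2\Lambda}},
\qquad
\frac{M(b)^2}2=\Lambda-2\eta-\Gamma-\eta\ln\frac\Lambda\eta+o(1).
\]
For $\Lambda=\hat h(L)+\eta+\delta$, the last expression is $L+\delta+o(1)$, so the target is met for large $L$. By~\eqref{eq:costcliff}, the cost is $\hat h(L)+\delta+o(1)$. As $\delta>0$ is arbitrary, $h^*(L)\le\hat h(L)+o(1)$.

\subsection*{Proof of Theorem~\ref{thm:expansion}: the lower bound}
Consider any sequence $L\to\infty$ and normalized bonuses $b$ with
\[
M(b)\ge\sqrt{2L},\qquad h:=h(b)\le\hat h(L)+O(1).
\]
By the construction above, this covers bonuses that are optimal up to $o(1)$. It suffices to show that $\liminf(h-\hat h(L))\ge0$ along some subsequence of any such sequence. By~\eqref{eq:key} and~\eqref{eq:identity},
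\begin{equation}\label{eq:apriori}
h=L+O(\ln L),\qquad I_a=O(\ln L),\qquad\ln Z_a=O(\ln L),\qquad S_a=\sqrt{2aL}+o(1).
\end{equation}

\medskip\noindent\emph{Step 1: small rents require a fraction of order $1/L$ of agents far behind.}
Define $\epsilon\in(0,1)$ by $q_1(1-\epsilon)=-L^{1/4}$. Jensen's inequality on each of the two intervals gives
\begin{equation}\label{eq:split}
\int_0^{1-\epsilon}e^{-ab}\le\Phi(-L^{1/4})^a=o(Z_a),\qquad
\int_{1-\epsilon}^1e^{-ab}\le\epsilon^{1-a},
\end{equation}
where the $o(Z_a)$ comes from~\eqref{eq:apriori}. Therefore $R_a:=\ln(\epsilon^{1-a}/Z_a)\ge-o(1)$. With this notation, \eqref{eq:key} becomes
\begin{equation}\label{eq:key2}
h-L-\eta\ln L\ \ge\ \sum_k\frac{\omega_k}{a_k}\big(I_{a_k}+R_{a_k}\big)-\eta\ln(\epsilon L).
\end{equation}

Let $\nu_a$ be the centered law with quantile function $q_a+S_a$, and let $\Sigma_a$ be its variance. Then $I_a=H(\nu_a|\gamma)$. Since $q_a\ge q_1$,
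\begin{equation}\label{eq:tail}
\nu_a\big([S_a-L^{1/4},\infty)\big)\ge\epsilon .
\end{equation}
With~\eqref{eq:entropy}, this gives $(2a-o(1))\,\epsilon L\le\Sigma_a\le4I_a+2\ln2$. In particular, $\ln(\epsilon L)\le\ln(1+I_1)+O(1)$.

The left side of~\eqref{eq:key2} is bounded above. It follows first that $I_1$ and $\epsilon L$ are bounded above. It follows next that all the $I_a$, $R_a$ and $\Sigma_a$ are bounded, and that $\epsilon L$ is bounded away from zero. We pass to a subsequence along which
\[
\epsilon L\to\zeta\in(0,\infty),\qquad R_a\to R_a^\infty\ge0,\qquad\Sigma_a\to\Sigma_a^\infty,\qquad\nu_a\to\nu_a^\infty\ \text{weakly}.
\]
The second moments are bounded, so the first absolute moments converge and each $\nu_a^\infty$ is centered.

\medskip\noindent\emph{Step 2: the cost of these agents.}
For fixed $n$ and large $L$, \eqref{eq:tail} gives
\[
\Sigma_a\ge\int(y^2\wedge n)\,d\nu_a+\epsilon\big((S_a-L^{1/4})^2-n\big).
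\]
Letting $L\to\infty$ and then $n\to\infty$, we obtain
\begin{equation}\label{eq:J}
J_a:=\Sigma_a^\infty-\int y^2d\nu_a^\infty-2a\zeta\ \ge\ 0 .
\end{equation}
For a law $\nu$ with finite second moment, let $\mathcal E(\nu)=H(\nu|\gamma)-\frac12\int y^2d\nu$. Up to an additive constant, $\mathcal E(\nu)$ equals $H(\nu\,|\,\frac12e^{-|y|}dy)-\int|y|\,d\nu$. Lower semicontinuity of relative entropy therefore gives $\liminf\mathcal E(\nu_a)\ge\mathcal E(\nu_a^\infty)$. In other words,
\begin{equation}\label{eq:lsc}
\liminf I_a\ \ge\ H(\nu_a^\infty|\gamma)+a\zeta+\frac{J_a}2 .
\end{equation}

\medskip\noindent\emph{Step 3: the common bonus ties the limit laws together.}
Fix $0<r'<r<1$. Since $e^{-b}$ is non-decreasing, $G_1(r')\le e^{-b(r')}$. Using monotonicity for the lower bound and Jensen's inequality for the upper bound, we get
\begin{equation}\label{eq:sandwich}
(r-r')\,G_1(r')^a\le(r-r')\,e^{-ab(r')}\le Z_aG_a(r)\le G_1(r)^a .
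\end{equation}
By tightness, $q_a(r)=-\sqrt{2aL}+O(1)$ at each fixed rank. Hence $\ln G_a(r)=-q_a(r)^2/2+O(\ln L)$. Taking logarithms in~\eqref{eq:sandwich} and using~\eqref{eq:apriori}, we obtain
\[
a\,q_1(r)^2-O(\ln L)\le q_a(r)^2\le a\,q_1(r')^2+O(\ln L).
\]
These quantiles are negative and of order $\sqrt L$, so
\[
\sqrt a\,q_1(r')-o(1)\le q_a(r)\le\sqrt a\,q_1(r)+o(1).
\]
Now add $S_a=\sqrt a\,S_1+o(1)$. Let $Q_a$ be the quantile function of $\nu_a^\infty$. When $r$ and $r'$ are continuity points of $Q_1$ and $Q_a$, we obtain $\sqrt a\,Q_1(r')\le Q_a(r)\le\sqrt a\,Q_1(r)$. Letting $r'\uparrow r$ shows that $Q_a=\sqrt a\,Q_1$ almost everywhere.

Write $\nu=\nu_1^\infty$ and $V=\int y^2d\nu$. By a change of scale,
\[
H(\nu_a^\infty|\gamma)=\mathcal E(\nu)-\frac{\ln a}2+\frac{aV}2,\qquad
H\big(\nu\,|\,\cN(0,1+\eta)\big)=\mathcal E(\nu)+\frac{\ln(1+\eta)}2+\frac V{2(1+\eta)} .
\]
Since $\sum_k\omega_k=1$ and $\sum_k\omega_k/a_k=1+\eta$, these formulas give
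\begin{equation}\label{eq:bulk}
\sum_k\frac{\omega_k}{a_k}H(\nu_{a_k}^\infty|\gamma)=\Gamma+(1+\eta)\,H\big(\nu\,|\,\cN(0,1+\eta)\big).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Inserting~\eqref{eq:lsc} and~\eqref{eq:bulk} in~\eqref{eq:key2} yields
\begin{equation}\label{eq:final}
\begin{aligned}
\liminf\big(h-\hat h(L)\big)\ \ge\ &\Big(\zeta-\eta-\eta\ln\frac\zeta\eta\Big)+(1+\eta)\,H\big(\nu\,|\,\cN(0,1+\eta)\big)\\
&+\sum_k\frac{\omega_k}{a_k}\Big(R_{a_k}^\infty+\frac{J_{a_k}}2\Big).
\end{aligned}
\end{equation}
Every term on the right is non-negative, which proves the lower bound. \qed

\subsection*{Proof of Theorem~\ref{thm:shape}}
We keep the notation of the preceding proof, including the definition of $\epsilon$. By Theorem~\ref{thm:expansion}, the left side of~\eqref{eq:final} is zero. Every subsequential limit therefore satisfies
\[
\zeta=\eta,\qquad\nu=\cN(0,1+\eta),\qquad R_a^\infty=0,\qquad J_a=0 .
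\]
These values do not depend on the subsequence, so the whole family converges. Thus $\epsilon\sim\eta/L$ and $Z_a\sim\epsilon^{1-a}$. Statement (ii) follows from~\eqref{eq:apriori} and Step~3. Statement (iii) follows from~\eqref{eq:J}, which gives $\Sigma_a^\infty=(1+\eta)a+2a\eta$.

For (i), put $g(r)=\epsilon\,e^{-b(1-\epsilon r)}$ for $r\in(0,1)$. By~\eqref{eq:split} and $Z_a\sim\epsilon^{1-a}$, we have $\int g^a\to1$ for every $a$, including $a=1$. Choose one $a<1$. The function $x\mapsto ax+1-a-x^a$ is convex on $[0,\infty)$, non-negative, and zero only at $x=1$. Its integral along $g$ tends to zero, so $g\to1$ in measure. By Scheff\'e's lemma, $g^a\to1$ in $L^1$ for every $a$.

The map $r\mapsto q_a(1-\epsilon r)$ sends $dr$ to the conditional law in (i). It sends $\epsilon^{1-a}Z_a^{-1}g^a\,dr$ to the restriction of $\gamma$ to $(q_a(1-\epsilon),\infty)$, whose mass tends to one by~\eqref{eq:split}. The two measures on $(0,1)$ are at total variation distance $o(1)$, and so are their images. This proves (i).

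Since $g$ is monotone and tends to $1$ in measure, it tends to $1$ at every point of $(0,1)$. This is the second formula in (iv). For the first, fix $r<r''<1$. As in~\eqref{eq:sandwich},
\[
-\ln G_1(r'')+\ln(r''-r)\le b(r)\le-\ln G_1(r).
\]
By (ii) and~\eqref{eq:apriori}, $q_1(r)=-\sqrt{2L}+\sqrt{1+\eta}\,\Phi^{-1}(r)+o(1)$. Hence
\[
-\ln G_1(r)=L-\sqrt{2(1+\eta)L}\;\Phi^{-1}(r)+o(\sqrt L),
\]
and the same holds at $r''$. Subtract $L$, divide by $\sqrt L$, let $L\to\infty$, and then let $r''\downarrow r$. \qed

\subsection*{Proof of Proposition~\ref{prop:grid}}
Let $b$ be a bonus in the class, shifted so that $b(1)=0$. Put $\bar b=\int b$ and $j=b(1-\Delta)$. Then $b\ge0$ and $j\le2\bar b$. Integrating over the last cell gives
\begin{equation}\label{eq:gridZ}
\frac\Delta{1+j}\le Z_1\le Z_a\le1,\qquad\text{and so}\qquad \bar b-\ln\frac{1+2\bar b}\Delta\le h(b)\le\bar b .
\end{equation}
By Theorem~\ref{thm:bounds}, $h^*(L)\sim L$ as $L\to\infty$. It therefore suffices to compare $h(b)$ with $L$.

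\medskip\noindent\emph{Lower bound.}
Fix $\delta\in(0,1)$. Monotonicity gives $G_a(r)\ge\delta r\,e^{-ab((1-\delta)r)}$, and hence
\[
-q_a(r)\le\sqrt{2ab((1-\delta)r)}+\sqrt{2\ln(1/(\delta r))}.
\]
It follows that $M(b)\le(1-\delta)^{-1}\int\sqrt{2b}+O_\delta(1)$. On the last cell, $b$ is affine and ends at zero, so
\[
\Big(\int_{1-\Delta}^1\sqrt b\Big)^2=\frac{8\Delta}9\int_{1-\Delta}^1b .
\]
Applying the Cauchy--Schwarz inequality on $(0,1-\Delta)$, and then to the sum of the two pieces, we get $(\int\sqrt b)^2\le(1-\Delta/9)\,\bar b$. If $M(b)\ge\sqrt{2L}$ and $L\to\infty$, then $\bar b\to\infty$, and $h(b)\sim\bar b$ by~\eqref{eq:gridZ}. Thus $\liminf h(b)/L\ge(1-\delta)^2/(1-\Delta/9)$. Let $\delta\to0$.

\medskip\noindent\emph{Upper bound.}
Take $b=ju$ with $u(r)=\min\{1,(1-r)/\Delta\}$, and let $j\to\infty$. By~\eqref{eq:gridZ}, $h(b)\le j(1-\Delta/2)$ and $G_a(r)\le e^{-aju(r)}(1+j)/\Delta$. Therefore $\liminf\,(-q_a(r))/\sqrt{2aj}\ge\sqrt{u(r)}$ for every $r\in(0,1)$. Since $-q_a\ge-\Phi^{-1}$, Fatou's lemma gives
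\[
\liminf\frac{M(b)}{\sqrt{2j}}\ge\int\sqrt u=1-\frac\Delta3 .
\]
For any $\delta>0$, the choice $j=(1+\delta)L/(1-\Delta/3)^2$ thus meets the target for large $L$. This proves the upper bound. \qed

\end{document}
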